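# The Minimal Complexity of Control in Embodied Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a neural controller must be in order to generate every behavior of a given body within a given error. The answer is a scale-sensitive version of the embodied behavior dimension. For every body, this quantity bounds from below the size of any Boltzmann machine controller, whatever its architecture and weights. If the sensors and actuators respond independently given the world state, a conditional restricted Boltzmann machine attains the bound, up to polynomial factors in the numbers of sensors and actuators and in the inverse error, and a polynomial change of scale. General Boltzmann machines attain it for every body whose kernels can be evaluated efficiently. This yields a necessary and sufficient condition for cheap control, in which the number of sensor states plays no role. For $k$ memoryless sensors of Shannon capacity $C_\beta$ and $n$ memoryless actuators of capacity $C_\alpha$, we obtain a coding theorem: at every fixed error between zero and one, the smallest controller has size $2^{kC_\beta+nC_\alpha+O(\sqrt{k+n})}$.

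## 1 Introduction

Embodied artificial intelligence starts from the observation that a suitable body can do part of the work of a brain (Pfeifer and Bongard, 2006). A quantitative theory of this *cheap design* principle should be able to look at a body and tell how large its controller has to be.

Montúfar, Ghazi-Zahedi, and Ay (2014) made this question precise. They introduced the dimension $d$ of the set of behaviors of a body. They proved that a conditional restricted Boltzmann machine (CRBM) with $|\mathcal S|+d-1$ hidden units generates all these behaviors, where $\mathcal S$ is the set of sensor states that can occur.

Their result leaves three difficulties. It is a sufficient condition, whose tightness was examined only experimentally. The term $|\mathcal S|$ equals $2^k$ as soon as each of $k$ binary sensors is slightly noisy, and their experiment accordingly discards a fifth of the recorded data. Finally, $d$ is a rank, so it cannot distinguish precise sensors and actuators from nearly useless ones.

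Our aim is to determine the minimal controller size of each individual body. We introduce an *effective behavior dimension* $d_\delta$, which counts the pairs of a situation and a response that the body can resolve at scale $\delta$. Let $p_\varepsilon$ be the least number of parameters of a Boltzmann machine that generates all behaviors within error $\varepsilon$. For a body with $k$ sensors and $n$ actuators that respond independently given the world state, we prove

$$
\frac{\varepsilon^2}{66\,\big(k+n+\ln(5/\varepsilon^2)\big)}\;d_{3\sqrt\varepsilon}
\;\le\; p_\varepsilon\;\le\;
O\!\left(\frac{(k+n)^2}{\varepsilon^2}\right)d_{\varepsilon/3}. \tag{1}
$$

The lower bound holds for all bodies. The upper bound extends, with a larger polynomial factor, to all bodies with efficiently computable kernels. Since $d_\delta\le 2d/\delta^2$, the exponential term $|\mathcal S|$ disappears. Moreover, $d_\delta$ can be exponentially smaller than $d$. For memoryless sensors and actuators we find the exact exponent of the controller size, which is the sum of their channel capacities.

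Earlier bounds for CRBMs concern the approximation of a policy itself, or of policies with small support (Montúfar et al., 2015; see also Montúfar, 2018). Ay (2015) develops the geometry of embodied universal approximation. Information measures of the contribution of a body have been proposed by Polani (2011), Zahedi and Ay (2013), and Pitti et al. (2024), and the capacity of an agent's actuation channel is known as empowerment (Klyubin et al., 2005). We know of no earlier theorem that determines the size of a network from such quantities.

Our proofs draw on several known ideas. Scale-sensitive dimensions come from learning theory (Kearns and Schapire, 1994). That capacity governs the approximation of a channel's output is the resolvability theorem of Han and Verdú (1993), which Takahashi and Watanabe (2025) proved by multiplicative weights. It corresponds to the actuator half of our coding theorem. Replacing a complicated function by a simple one that passes the same tests is the method of Trevisan et al. (2009); see also Hu et al. (2022). Adding hidden units one at a time is familiar from Le Roux and Bengio (2008).

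Two observations connect these ideas to cheap control. All likelihood functions of a body fit, approximately, under one envelope of mass $d_\delta$. And a one-sided multiplicative update by such a likelihood needs no truncation, so that it is exactly the addition of one hidden unit.

Section 2 fixes the setting. Section 3 introduces $d_\delta$ and constructs concise policies. Section 4 proves the lower and upper bounds, Section 5 proves the coding theorem, and Section 6 concludes. The Appendix contains the remaining proofs.

## 2 The Sensorimotor Loop at Finite Accuracy

The sensor states are $\mathscr S=\{0,1\}^k$ and the actuator states are $\mathscr A=\{0,1\}^n$, with $k,n\ge1$. The set $\mathscr W$ of world states is finite, and no bound will depend on its size. For a function or vector $f$ we write $\|f\|=\sum_x|f(x)|$ and $f_+=\max\{f,0\}$.

A *body* consists of Markov kernels $\beta\colon\mathscr W\to\Delta_{\mathscr S}$ and $\alpha\colon\mathscr W\times\mathscr A\to\Delta_{\mathscr W}$. A *policy* is a kernel $\pi\colon\mathscr S\to\Delta_{\mathscr A}$, and its *behavior* is

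$$
\mathbb P^\pi(w;w')=\sum_{s,a}\beta(w;s)\,\pi(s;a)\,\alpha(w,a;w').
$$

As in Montúfar et al. (2014), we fix a set $\mathcal W\subseteq\mathscr W$ of relevant world states, possibly all of them. The embodied behavior dimension $d$ is the dimension of the polytope of behaviors restricted to $w\in\mathcal W$.

The *error at $w$* between two policies is the total variation distance $\|(\mathbb P^{\pi^*}(w;\cdot)-\mathbb P^{\pi}(w;\cdot))_+\|$. Throughout, $0<\varepsilon<1$.

**Definition 1.** A set of policies $\mathcal M$ is *$\varepsilon$-universal* for a body if, for every policy $\pi^*$, some $\pi$ in the closure $\overline{\mathcal M}$ has error at most $\varepsilon$ at every $w\in\mathcal W$.

By a stepwise coupling, the laws of $T$-step trajectories, stopped on leaving $\mathcal W$, then differ by at most $T\varepsilon$. The limiting case $\varepsilon=0$ is embodied universal approximation.

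A *product function* of binary variables is a function $\prod_i f_i(x_i)$ with all $f_i\ge0$.

**Definition 2.** A body has *independent noise* if $s\mapsto\beta(w;s)$ and $a\mapsto\alpha(w,a;w')$ are product functions for all $w\in\mathcal W$ and $w'\in\mathscr W$.

For the sensors, this means conditional independence given the world state. The condition on $\alpha$ holds, for instance, if $w'=(x',u')$ and

$$
\alpha(w,a;w')=\prod_{j=1}^n\alpha_j(w,a_j;u'_j)\cdot\kappa(w,u';x').
$$

Here each joint responds to its own command, and the rest of the world responds to the joints through an arbitrary kernel $\kappa$. All dependence on $w$ is unrestricted.

## 3 Cheap Approximation of Embodied Behaviors

Fix a reference action $a_0$. The dimension $d$ counts linearly independent effects of departing from $a_0$, however faint they are. We count only effects that can be told apart at a given scale.

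**Definition 3.** Let $\delta>0$. A *$\delta$-repertoire* consists of

- distinct states $w_1,\dots,w_J\in\mathcal W$ and disjoint sets $S_1,\dots,S_J\subseteq\mathscr S$, and
- for each $j$, distinct actions $a_{j1},\dots,a_{jL_j}$ and disjoint sets $B_{j1},\dots,B_{jL_j}\subseteq\mathscr W$, with $L_j\ge1$,

such that, for all $j$ and $i$,

$$
\beta(w_j;S_j)\ge\delta,\qquad \alpha(w_j,a_{ji};B_{ji})-\alpha(w_j,a_0;B_{ji})\ge\delta .
$$

Its size is $\sum_jL_j$. The *effective behavior dimension* $d_\delta$ is the largest size of a $\delta$-repertoire, the empty one included.

Clearly $d_\delta\le2^{k+n}$.

**Proposition 1.** *Every body satisfies $d_\delta\le 2d/\delta^2$.*

**Example 1.** Suppose the dynamics are deterministic and the sensor state is an injective function of the world state. Then $d_\delta=d$ for all $\delta\le1$. Both equal the sum over $w$ of the number of possible successors of $w$ minus one.

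**Example 2.** Let $n=1$. Let the world state consist of the last action and a variable $x$ on a fine grid in $[0,1]$. The sensors fire independently, with 1-Lipschitz probabilities $\beta_i(x)\in[\frac14,\frac34]$.

By Pinsker's inequality, the sensor distributions at $x$ and $x'$ are within total variation $2\sqrt k\,|x-x'|$. An interval of length $\delta/(4\sqrt k)$ therefore contains at most $2/\delta$ states of a repertoire, and $d_\delta=O(\sqrt k/\delta^2)$. In contrast, for $\beta_i(x)=\frac12+2^{-i-1}x^{2^{i-1}}$ the functions $\beta(\cdot\,;s)$ span all polynomials of degree below $2^k$, so that $d=|\mathcal S|=2^k$.

The next lemma turns the absence of large repertoires into envelopes for the two kernels. Its proof is a variant of the maximal code argument of Feinstein (1954).

**Lemma 1.** *Let $0<\delta<1$ and $D=d_\delta$. For each $w\in\mathcal W$ there are an integer $0\le L_w\le\min\{D,2^n\}$ and a pointwise maximum $g_w$ of $1+L_w$ of the distributions $\alpha(w,a;\cdot)$ such that*

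$$
\|(\alpha(w,a;\cdot)-g_w)_+\|\le\delta\quad\text{for all }a. \tag{2}
$$

*Moreover, there are states $w_1,\dots,w_J\in\mathcal W$, with $J\le D$, such that $q_0=\max_j L_{w_j}\beta(w_j;\cdot)$ satisfies $\|q_0\|\le D$ and*

$$
\|(\beta(w;\cdot)-q_0/L_w)_+\|\le\delta\quad\text{whenever }L_w\ge1. \tag{3}
$$

Call $w$ *active* if $L_w\ge1$. At any other state, (2) shows that the error between any two policies is at most $2\delta$. If $D=0$, no state is active. In the upper bounds below we may therefore assume $D\ge1$ and consider only active states.

For active $w$ put $\nu_w=g_w/L_w$, so that $\|\nu_w\|\le2$. Nonnegative numbers satisfy $\min\{xy,x'y'\}\ge\min\{x,x'\}\min\{y,y'\}$. Hence (2) and (3) give, for every $q\ge q_0$ and every policy $\pi$,

$$
\sum_{s,a,w'}\pi(s;a)\min\{\beta(w;s)\alpha(w,a;w'),\;q(s)\nu_w(w')\}\;\ge\;1-2\delta. \tag{4}
$$

We now show that the mass of such an envelope bounds the number of factors that a policy needs. In the main applications, $h_{ww'}$ below equals $\beta(w;s)\alpha(w,a;w')$.

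**Lemma 2.** *Let $q>0$ be a function on $\mathscr S$ and let $\mathcal V\subseteq\mathcal W$. For $w\in\mathcal V$, let $\nu_w\ge0$ satisfy $\|\nu_w\|\le2$, and let $0\le h_{ww'}(s,a)\le\beta(w;s)\alpha(w,a;w')$. Put*

$$
Q^\pi(w;w')=\sum_{s,a}\pi(s;a)\min\{h_{ww'}(s,a),\,q(s)\nu_w(w')\}.
$$

*Suppose that $\|Q^{\pi^*}(w;\cdot)\|\ge1-\gamma$ for all $w\in\mathcal V$, and let $0<\eta<1$. Then there are $m\le3n\|q\|/\eta^2$ pairs $(v_t,v'_t)\in\mathcal V\times\mathscr W$, with $\nu_{v_t}(v_t')>0$, such that*

$$
\pi(s;a)\;\propto\;\prod_{t=1}^m\left(1+\eta\,\frac{h_{v_tv'_t}(s,a)}{q(s)\,\nu_{v_t}(v'_t)}\right) \tag{5}
$$

*has error at most $\gamma+\eta$ from $\pi^*$ at every $w\in\mathcal V$.*

*Proof.* We start with the uniform policy and add factors one at a time. The potential

$$
\Phi(\pi)=\sum_s q(s)\,\mathrm{KL}\big(\pi^*(s;\cdot)\,\big\|\,\pi(s;\cdot)\big)\ge0
$$

is initially at most $\|q\|\,n\ln2$.

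Suppose that the current policy $\pi$ has error above $\gamma+\eta$ at some $w\in\mathcal V$. The function $Q=(1-\eta/2)\,Q^{\pi^*}(w;\cdot)$ lies below $\mathbb P^{\pi^*}(w;\cdot)$ and has mass at least $1-\gamma-\eta/2$. Consequently

$$
\|(Q-\mathbb P^\pi(w;\cdot))_+\|>\frac\eta2\ge\frac\eta4\|\nu_w\|.
$$

Some $w'$ therefore satisfies $Q(w')-\mathbb P^\pi(w;w')>\frac\eta4\nu_w(w')$. In particular $Q(w')>0$, which forces $\nu_w(w')>0$.

Let $\phi(s,a)=h_{ww'}(s,a)/(q(s)\nu_w(w'))$ and $\pi'\propto\pi\cdot(1+\eta\phi)$. We use $\ln(1+\eta\phi)\ge\eta(1-\eta/2)\min\{\phi,1\}$ and $\ln(1+x)\le x$ to obtain

$$
\begin{aligned}
\Phi(\pi)-\Phi(\pi')
&=\sum_s q(s)\Big[\sum_a\pi^*(s;a)\ln(1+\eta\phi(s,a))-\ln\Big(1+\eta\sum_a\pi(s;a)\phi(s,a)\Big)\Big]\\
&\ge\frac{\eta}{\nu_w(w')}\big[Q(w')-\mathbb P^\pi(w;w')\big]\;>\;\frac{\eta^2}{4}.
\end{aligned}
$$

The procedure thus stops after at most $4\ln2\cdot n\|q\|/\eta^2\le3n\|q\|/\eta^2$ steps. ∎

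Each factor in (5) promotes one transition that the controller was producing too rarely. The resulting policy need not resemble $\pi^*$. Only the behaviors are close.

## 4 The Minimal Size of a Boltzmann Machine Controller

### 4.1 Definitions

A *Boltzmann machine with $p$ parameters* has a vector $z$ of binary hidden units and a list $\Gamma=(\Gamma_1,\dots,\Gamma_p)$ of monomials of degree one or two in the bits of $(s,a,z)$. Its policies are

$$
\pi_\theta(s;a)\propto\sum_z\exp\big(\theta^\top\Gamma(s,a,z)\big),\qquad\theta\in\mathbb R^p.
$$

This allows any depth and any lateral connections. The CRBM $\mathrm{RBM}^k_{n,m}$ is the special case

$$
\pi(s;a)\propto e^{b^\top a}\prod_{t=1}^m\big(1+e^{V_ts+W_ta+c_t}\big),
$$

which has $m(k+n+1)+n$ parameters. Every product function is a limit of exponentials of affine functions. In the closure of the model, a hidden unit can therefore contribute any factor $1+\phi$ in which $\phi$ is a product function.

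We write $p_\varepsilon$ for the least number of parameters of an $\varepsilon$-universal Boltzmann machine, and $m_\varepsilon$ for the least $m$ such that $\mathrm{RBM}^k_{n,m}$ is $\varepsilon$-universal.

We will also use $\mathrm{RBM}^k_{n+r,m}$ as a controller, with $r$ *idle* outputs that drive no actuator. This is a Boltzmann machine whose second hidden layer has $r$ units.

### 4.2 Necessary Complexity

A dimension count gives no lower bound at positive error, since a real weight could in principle hold unlimited information. The following lemma limits what can be read from the weights. It is a probabilistic form of the counting argument of Chow (1961).

**Lemma 3.** *Let $\xi=(\xi_1,\dots,\xi_N)$ have independent, finite-valued coordinates. For each value of $\xi$, let $\pi'_\xi$ lie in the closure of a fixed Boltzmann machine with $p$ parameters. Let $(s_1,\dots,s_T)$ be independent of $\xi$, and draw the actions $a_t\sim\pi'_\xi(s_t;\cdot)$ conditionally independently. Let $Y$ be computed from $(s_t,a_t)_{t\le T}$ and independent randomness. Then, for all functions $F_e$ with values in $[0,1]$,*

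$$
\sum_{e=1}^N\mathbb E\big[F_e(\xi_e,Y)-F_e(\xi'_e,Y)\big]\le\sqrt{\tfrac12Np\ln(T+1)},
$$

*where $\xi'$ is a copy of $\xi$ independent of everything else.*

**Theorem 1.** *Every body satisfies*

$$
p_\varepsilon\ge\frac{\varepsilon^2\,d_{3\sqrt\varepsilon}}{66\,\big(k+n+\ln(5/\varepsilon^2)\big)}.
$$

*Proof.* Take a repertoire of size $N=d_\delta$ at scale $\delta=3\sqrt\varepsilon$. We may assume $N\ge1$, and hence $\varepsilon\le1/9$.

Attach an independent fair bit $\xi_e$ to each pair $e=(j,i)$. On $S_j$, the policy $\pi_\xi$ picks $i\le L_j$ uniformly, and plays $a_{ji}$ if $\xi_{ji}=1$ and $a_0$ otherwise. Outside the sets $S_j$ it plays $a_0$. Put $X_e=L_j\,\mathbb P^{\pi_\xi}(w_j;B_{ji})$. Then $\sum_eX_e\le N$, and

$$
X_e=U_e+\xi_eM_e,\qquad M_e=\beta(w_j;S_j)\big[\alpha(w_j,a_{ji};B_{ji})-\alpha(w_j,a_0;B_{ji})\big]\in[\delta^2,1],
$$

where $U_e\ge0$ does not depend on $\xi_e$. Since $\sum_eU_e\le N$, at least $3N/4$ of the $U_e$ are at most $4$. With $\sigma_e=2\xi_e-1$ and $f(x)=\min\{x,5\}$, it follows that

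$$
\sum_e\mathbb E[\sigma_ef(X_e)]=\frac12\sum_e\mathbb E[f(U_e+M_e)-f(U_e)]\ge\frac38\delta^2N=\frac{27}8\varepsilon N.
$$

Let $\pi'_\xi$ be the approximation of $\pi_\xi$ supplied by an $\varepsilon$-universal machine with $p$ parameters, and define $X'_e$ from it in the same way. Then $\sum_e|X_e-X'_e|\le2\varepsilon N$.

For each $j$, run $RL_j$ independent one-step trials of $\pi'_\xi$ from $w_j$. Let $Y$ record the resulting world states, and let $\hat X_e$ be the number of these trials that end in $B_{ji}$, divided by $R$. Given $\xi$, the variable $\hat X_e$ has mean $X'_e$ and variance at most $X'_e/R$. By the Cauchy–Schwarz inequality,

$$
\sum_e\mathbb E|\hat X_e-X'_e|\le\mathbb E\sum_e\sqrt{X'_e/R}\le N/\sqrt R. \tag{6}
$$

For $R=\lceil4/\varepsilon^2\rceil$ we obtain $\sum_e\mathbb E[\sigma_ef(\hat X_e)]\ge(\frac{27}8-2-\frac12)\varepsilon N=\frac78\varepsilon N$.

Lemma 3, applied with $F_e=\frac12+\sigma_ef(\hat X_e)/10$ and $T=RN$, gives

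$$
\frac7{80}\varepsilon N\le\sqrt{\tfrac12Np\ln(RN+1)}.
$$

Thus $p\ln(RN+1)\ge\varepsilon^2N/66$. Finally, $RN+1\le5\cdot2^{k+n}/\varepsilon^2$. ∎

### 4.3 Sufficient Complexity

For a body with independent noise, the factors in (5) are hidden units except for the division by $q(s)$. A logarithmic number of idle outputs can supply this normalization.

**Theorem 2.** *Let the body have independent noise, and let $r=\lceil\log_2(k+n+1)\rceil$. Then $\mathrm{RBM}^k_{n+r,m}$, with $r$ idle outputs, is $\varepsilon$-universal whenever*

$$
m\ge\big(k+82\,n/\varepsilon^2\big)\,d_{\varepsilon/3}.
$$

*Proof.* Apply Lemma 1 with $\delta=\varepsilon/3$. Let $\ell(s)$ be the least integer $\ell\ge0$ with $q_0(s)\le2^{\ell-k}$. Since $q_0\le2^n$, we have $\ell(s)\le k+n$. The function $q(s)=2^{\ell(s)-k}$ satisfies $q_0\le q\le2q_0+2^{-k}$, so $\|q\|\le3D$.

Given $\pi^*$, inequality (4) and Lemma 2 with $\eta=\delta$ provide a policy $\pi$ of the form (5). It has error at most $\varepsilon$ and at most $81nD/\varepsilon^2$ factors.

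Let $y$ be the state of the idle outputs, and let $\langle y\rangle$ be the integer with binary digits $y$. For each factor of (5), use a hidden unit that contributes

$$
1+\delta\,2^{k-\langle y\rangle}\,\beta(v_t;s)\,\alpha(v_t,a;v'_t)/\nu_{v_t}(v'_t). \tag{7}
$$

The second summand is a product function of $(s,a,y)$. It remains to force $\langle y\rangle=\ell(s)$.

Put $\lambda_{j\ell}(s)=2^{k+1-\ell}L_{w_j}\beta(w_j;s)$. For $\ell\ge1$, we have $\max_j\lambda_{j\ell}(s)>1$ exactly when $\ell\le\ell(s)$. Output biases and $J(k+n)$ further hidden units contribute

$$
G_\tau(s,y)=e^{-\tau\langle y\rangle}\prod_{j=1}^J\prod_{\ell=1}^{k+n}\Big(1+\mathbf 1[\langle y\rangle=\ell]\;\lambda_{j\ell}(s)^{\tau^{\ell+1}}\Big).
$$

As $\tau\to\infty$, the logarithm of $G_\tau(s,y)$ is

- zero, if $\langle y\rangle=0$;
- asymptotic to a positive multiple of $\tau^{\langle y\rangle+1}$, if $1\le\langle y\rangle\le\ell(s)$;
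- at most $J\ln2-\tau$, if $\langle y\rangle>\ell(s)$.

The factors (7) are positive and independent of $\tau$. Hence the probability of $\langle y\rangle=\ell(s)$ tends to one, and the distribution of $a$ tends to $\pi(s;\cdot)$. We have used at most $(k+n+81n/\varepsilon^2)D$ hidden units. ∎

Theorems 1 and 2 together prove (1). By Proposition 1, $O\big((k+n/\varepsilon^2)\,d/\varepsilon^2\big)$ hidden units suffice, however many sensor states occur.

The idle outputs can be removed at a polynomial cost. Appendix B proves the following.

**Theorem 3.** *There is a polynomial $P$ such that every body with independent noise satisfies $m_\varepsilon\le P(d_{\varepsilon/26},k,n,1/\varepsilon)$.*

Independence can also be dropped. Say that a body has *evaluation cost at most $K$ at tolerance $\delta$* if the following holds. Each of the functions $f=\beta(w;\cdot)$ and $f=\alpha(w,\cdot\,;w')$ has an approximation $(1-\delta)f\le\tilde f\le f$ that is computed, in binary floating-point notation, by a Boolean circuit with at most $K$ gates of fan-in at most two. Output bits count as gates, and the circuit may depend on $w$ and $w'$. This allows correlated sensors and coupled actuators. Appendix C proves the following.

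**Theorem 4.** *There is a polynomial $P$ such that every body with evaluation cost at most $K$ at tolerance $\varepsilon/6$ satisfies $p_\varepsilon\le d_{\varepsilon/6}\cdot P(K,k,n,1/\varepsilon)$.*

### 4.4 Characterization of Cheap Control

A family of bodies *admits cheap control* if $p_\varepsilon$ is bounded by a single polynomial in $k$, $n$, and $1/\varepsilon$. Theorems 1–4 immediately give the following.

**Corollary 1.** *Consider a family of bodies that have independent noise, or whose evaluation cost at tolerance $\delta$ is polynomial in $k$, $n$, and $1/\delta$. The family admits cheap control if and only if $d_\delta$ is bounded by a polynomial in $k$, $n$, and $1/\delta$. With independent noise, this is also equivalent to a polynomial bound on $m_\varepsilon$.*

Some hypothesis on the kernels is unavoidable, because correlated sensors can hide an arbitrary Boolean function.

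**Proposition 2.** *Let $n=1$. Every Boltzmann machine with fewer than $2^{k-4}/k$ parameters fails to be $\frac14$-universal for some body with two world states and $d=2$.*

## 5 A Case Study with Memoryless Sensors and Actuators

Fix finite sets $\mathsf X$ and $\mathsf U$. Let $\beta_0\colon\mathsf X\to\Delta_{\{0,1\}}$ and $\alpha_0\colon\{0,1\}\to\Delta_{\mathsf U}$ be channels with positive Shannon capacities $C_\beta$ and $C_\alpha$, measured in bits. Let $\mathcal W=\mathscr W=\mathsf X^k\times\mathsf U^n$. For $w=(x,u)$ and $w'=(x',u')$, set

$$
\beta(w;s)=\prod_{i=1}^k\beta_0(x_i;s_i),\qquad
\alpha(w,a;w')=\prod_{j=1}^n\alpha_0(a_j;u'_j)\cdot\kappa(w,u';x'),
$$

where $\kappa$ is an arbitrary Markov kernel.

Both channels have rank two, so distinct policies have distinct behaviors and $d=2^k(2^n-1)$. At zero error, such a body saves nothing over non-embodied universal approximation. At positive error, the saving is determined by the capacities.

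**Theorem 5.** *Fix $0<\varepsilon<1$. As $n\to\infty$, uniformly in $k$ and $\kappa$, both $\log_2m_\varepsilon$ and $\log_2p_\varepsilon$ equal*

$$
kC_\beta+nC_\alpha+O\big(\sqrt{k+n}\big).
$$

We use two classical facts about a finite channel of capacity $C$.

1. There is an output distribution with respect to which every row of the channel has Kullback–Leibler divergence at most $C$ (Gallager, 1968, Theorem 4.5.1).
2. For every $\eta>0$ there is a constant $c$ such that, at every block length $t$, some code has at least $2^{tC-c\sqrt t}$ words and maximal error probability at most $\eta$ (Wolfowitz, 1978, Chapter 3).

*Proof.* Since $p_\varepsilon\le m_\varepsilon(k+n+1)+n$, it suffices to bound $m_\varepsilon$ from above and $p_\varepsilon$ from below.

*Upper bound.* Let $\mu_\beta$ and $\mu_\alpha$ be the distributions from the first fact. The former is strictly positive, because $C_\beta>0$. Put $\delta=\varepsilon/3$ and

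$$
L=2^{nC_\alpha+c\sqrt n},\qquad
q=L\,2^{kC_\beta+c\sqrt k}\,\mu_\beta^{\otimes k},\qquad
\nu_w(w')=\mu_\alpha^{\otimes n}(u')\,\kappa(w,u';x').
$$

Under $\beta(w;\cdot)$, the variable $\log_2(\beta(w;s)/\mu_\beta^{\otimes k}(s))$ has mean at most $kC_\beta$ and variance $O(k)$. The corresponding statement holds for the actuators and each $a$. For a large constant $c$, Chebyshev's inequality gives

$$
\|(\beta(w;\cdot)-q/L)_+\|\le\delta,\qquad\|(\alpha(w,a;\cdot)-L\nu_w)_+\|\le\delta .
$$

As before, (4) follows, now for every $w$. Here $q$ is itself a positive product function, so each factor in (5) is a hidden unit of a CRBM without idle outputs. Lemma 2 yields

$$
m_\varepsilon\le27n\,\varepsilon^{-2}\,2^{kC_\beta+nC_\alpha+c(\sqrt k+\sqrt n)}.
$$

*Lower bound.* Let $\eta=(1-\varepsilon)/5$, $g=\lceil1/\eta\rceil$, and $R=\lceil1/\eta^2\rceil$. The second fact gives states $w_1,\dots,w_J$ and disjoint sets $S_j$ with $\beta(w_j;S_j)\ge1-\eta$. For large $n$, it also gives actions $a_{ib}$ and disjoint sets $B_{ib}$, indexed by $i\le I$ and $b\le g$, with $\alpha(w,a_{ib};B_{ib})\ge1-\eta$ for all $w$. The codes can be chosen so that

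$$
2^{kC_\beta+nC_\alpha-O(\sqrt{k+n})}\le N:=JI\le2^{k+n}.
$$

For $e=(j,i)$, let the $\xi_e$ be independent and uniform on $\{1,\dots,g\}$. On $S_j$, the policy $\pi_\xi$ picks $i$ uniformly and plays $a_{i\xi_e}$. Elsewhere it plays $a_0$. Then

$$
X_e:=I\,\mathbb P^{\pi_\xi}(w_j;B_{i\xi_e})\ge1-2\eta.
$$

An $\varepsilon$-universal machine with $p$ parameters supplies an approximation $\pi'_\xi$, whose corresponding values satisfy $\sum_e(X_e-X'_e)_+\le\varepsilon N$.

Run $RI$ trials of $\pi'_\xi$ from each $w_j$, and let $Y$ record the outcomes. Let $\hat X_{eb}$ be the number of trials from $w_j$ that end in $B_{ib}$, divided by $R$, and put $F_e(b,Y)=\min\{\hat X_{eb},1\}$. The estimate (6) gives

$$
\sum_e\mathbb E F_e(\xi_e,Y)\ge(1-2\eta-\varepsilon-\eta)N=2\eta N.
$$

On the other hand, $\sum_{e,b}\hat X_{eb}\le N$, so $\sum_e\mathbb EF_e(\xi'_e,Y)\le N/g\le\eta N$. Lemma 3 now yields $p\ge2\eta^2N/\ln(RN+1)$. ∎

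For example, a sensor or actuator bit that is flipped with probability $0.11$ has capacity close to $\frac12$. The required number of hidden units is then roughly the square root of the number needed at zero error. Below the threshold of Theorem 5, the worst-case error of every Boltzmann machine tends to one.

The term $nC_\alpha$ is the capacity from the action to the next world state, that is, the one-step empowerment with the world state as output. To leading order, each bit of empowerment doubles the size of a universal controller, and so does each bit of sensor capacity.

## 6 Conclusions

We have shown that the size of a universal controller is governed by the number of situations and responses that the body can resolve. This number gives a lower bound for every body. It also gives an upper bound, up to polynomial factors and a change of scale, for bodies with independent noise or efficiently computable kernels. For memoryless bodies, the exponent of the controller size is exactly the sum of the sensor and actuator capacities.

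Three limitations remain. The two sides of (1) refer to different scales, $3\sqrt\varepsilon$ and $\varepsilon/3$, although this affects neither Corollary 1 nor Theorem 5. The results concern representation, and they bound neither training time nor the mixing time of Gibbs sampling. Finally, we have treated reactive loops, and the corresponding problem for agents with an internal state is left open.

# Appendix

## A Technical Proofs

*Proof of Proposition 1.* Take a $\delta$-repertoire of size $N$, and form the $N\times N$ matrix

$$
M_{(j,i),(j',i')}=\beta(w_j;S_{j'})\big[\alpha(w_j,a_{j'i'};B_{ji})-\alpha(w_j,a_0;B_{ji})\big].
$$

Column $(j',i')$ is the image, under a fixed linear map, of a difference of two behaviors. The first policy plays $a_{j'i'}$ on $S_{j'}$ and $a_0$ elsewhere, and the second always plays $a_0$. Hence $\operatorname{rank}M\le d$.

Give $\mathbb C^N$ the norm $|x|_*=\max_j\sum_i|x_{ji}|$. The $S_{j'}$ are disjoint, and so are the $B_{ji}$ for fixed $j$. Therefore

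$$
\sum_i|(Mx)_{ji}|\le\sum_{j'}\beta(w_j;S_{j'})\sum_{i'}2|x_{j'i'}|\le2|x|_* .
$$

All eigenvalues thus have modulus at most $2$, and at most $d$ of them are nonzero. It follows that $N\delta^2\le\operatorname{tr}M\le2d$. ∎

*Proof of Lemma 1.* We use the following selection twice. Let $f_0$ and finitely many further functions $f_i$ be nonnegative functions on a finite set, and let $c_i>0$ be prices. Choose an index set $I$ that maximizes $\|g\|-\sum_{i\in I}c_i$, where $g=\max\{f_0,\max_{i\in I}f_i\}$. Adding an index cannot increase the objective, so

$$
\|(f_i-g)_+\|\le c_i\quad\text{for all }i. \tag{8}
$$

Assign each point with $g>f_0$ to one index in $I$ that attains the maximum there. This gives disjoint sets $E_i$. Deleting $i$ changes $g$ only on $E_i$, where it lowers it by at most $f_i-f_0$. Deletion cannot increase the objective either, so

$$
\sum_{x\in E_i}(f_i(x)-f_0(x))\ge c_i\quad\text{for all }i\in I. \tag{9}
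$$

First fix $w$. Take $f_0=\alpha(w,a_0;\cdot)$ and the functions $\alpha(w,a;\cdot)$, each at price $\delta$. Set $L_w=|I|\le2^n$ and $g_w=g$. Then (8) is (2). By (9), the selected actions and sets satisfy the second condition of Definition 3. The state $w$ alone, with sensor set $\mathscr S$, then shows that $L_w\le D$.

Next take $f_0=0$ and, for each $w$ with $L_w\ge1$, the function $L_w\beta(w;\cdot)$ at price $\delta L_w$. Let $w_1,\dots,w_J$ be the selected states, so that $g=q_0$. Then (8) is (3), and (9) gives disjoint sets with $\beta(w_j;E_j)\ge\delta$. These data form a $\delta$-repertoire. Hence $\sum_jL_{w_j}\le D$, which bounds both $J$ and $\|q_0\|$. ∎

*Proof of Lemma 3.* By continuity we may assume that $\pi'_\xi=\pi_{\theta(\xi)}$. Draw the hidden states $z_t$ together with the actions. Write $\mathbf s=(s_t)_t$, and put

$$
\Sigma=\sum_t\Gamma(s_t,a_t,z_t)\in\{0,\dots,T\}^p.
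$$

Given $(\xi,\mathbf s,\Sigma)$, the sequence $(a_t,z_t)_t$ is uniform among the sequences with this sum. Its conditional law therefore does not depend on $\xi$. Since $\mathbf s$ is independent of $\xi$, data processing gives

$$
I(\xi;Y)\le I(\xi;\Sigma\mid\mathbf s)\le p\ln(T+1).
$$

The coordinates of $\xi$ are independent, so $\sum_eI(\xi_e;Y)\le I(\xi;Y)$. By Pinsker's inequality, the $e$-th term in the lemma is at most $\sqrt{I(\xi_e;Y)/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Proposition 2.* Write $s=(x,b)$ with $x\in\{0,1\}^{k-1}$, and let $N=2^{k-1}$. For a vector of bits $\xi=(\xi_x)_x$, define a body with $\mathcal W=\mathscr W=\{0,1\}$ by

$$
\beta(w;(x,b))=N^{-1}\,\mathbf 1[b=w\oplus\xi_x],\qquad w'=a.
$$

This body has $d=2$, and the policy $a=b\oplus\xi_x$ keeps the world state fixed.

Suppose that one machine with $p$ parameters is $\frac14$-universal for all these bodies. Then for each $\xi$ its closure contains a policy that outputs $b\oplus\xi_x$ with probability at least $\frac34$ when $(x,b)$ is uniform.

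Take $\xi$ uniform, and present each $x$ once, with an independent fair bit $b_x$. Lemma 3 with $F_x=\mathbf 1[a_x\oplus b_x=\xi_x]$ gives $N/4\le\sqrt{Np\ln(N+1)/2}$. Hence $p\ge N/(8k)=2^{k-4}/k$. ∎

## B Removal of the Idle Outputs

We prove Theorem 3. We approximate the target by a mixture of concise deterministic policies, and then let a hash of the sensor state select the mixture component. The second step is a finite version of the elimination of randomization by Dvoretzky et al. (1951).

Let $\delta=\varepsilon/26$, apply Lemma 1, and put $q=q_0+2^{-k}$, so that $\|q\|\le2D$. Here "polynomial" means bounded by a universal polynomial in $D,k,n,1/\delta$.

**Step 1: simple functions.** Call a function of $x=(s,a)$ *simple* if it has the form $H(v^\top x)$, where $H$ is an arbitrary real function and $v$ is an integer vector with $\|v\|$ polynomial. We need three facts. The second is in the spirit of Martens et al. (2013).

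(a) *A product of two simple functions is simple.* Indeed, $(v_1+(2\|v_1\|+1)v_2)^\top x$ determines both linear forms. We will multiply at most three functions at a time.

(b) *If $F$ is a sum of polynomially many simple functions, then the policy that plays the lexicographically first maximizer of $F(s,\cdot)$ lies in the closure of a CRBM of polynomial size.*

For large $C$, the function $H(t)+Ct^2$ is convex on the integers with $|t|\le\|v\|$. There it equals an affine function plus at most $2\|v\|$ positive parts of affine functions. The remaining term $-C(v^\top x)^2$ is expanded using

$$
x_ix_j=(x_i+x_j-1)_+,\qquad-x_ix_j=(x_i-x_j)_+-x_i .
$$

Thus $F$ is an affine function plus polynomially many positive parts of affine functions. Break ties by subtracting a small multiple of $\langle a\rangle$, and multiply by $\tau\to\infty$. Since $|\ln(1+e^t)-t_+|\le\ln2$, the corresponding CRBM policies converge to the stated policy.

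(c) *For every product function $f$ of $b\le k+n$ bits, there is a simple $\tilde f\ge0$ with $0\le f-\tilde f\le\delta f+\delta2^{-b}\max f$.*

Write $f=\max f\cdot\exp(-\sum_i\theta_i\mathbf 1[x_i\ne x_i^*])$ with $\theta_i\in[0,\infty]$, and let $\Theta=\ln(2^b/\delta)+\delta$. Replace each $\theta_i$ by $\min\{\theta_i,\Theta\}$, rounded up to a multiple of $\delta/b$, and call the resulting sum $u(x)$. Set $\tilde f=\max f\cdot e^{-u}\,\mathbf 1[u<\Theta]$. If $u<\Theta$, then $e^{-\delta}f\le\tilde f\le f$. Otherwise $f\le\delta2^{-b}\max f$. This proves (c).

Applying (c) to the two kernels gives simple functions $\tilde\beta_w\le\beta(w;\cdot)$ and $\tilde\alpha(w,\cdot\,;w')\le\alpha(w,\cdot\,;w')$. Since $\sum_{w'}\max_a\alpha(w,a;w')\le2^n$, they satisfy

$$
\|\beta(w;\cdot)-\tilde\beta_w\|\le2\delta,\qquad\|\alpha(w,a;\cdot)-\tilde\alpha(w,a;\cdot)\|\le2\delta. \tag{10}
$$

**Step 2: a mixture of deterministic policies.** Hoeffding's lemma gives the following standard bound for independent copies $Z_t$ of a random function $Z\colon\mathscr A\to[0,c]$:

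$$
\mathbb E\max_a\Big|\frac1T\sum_{t=1}^TZ_t(a)-\mathbb EZ(a)\Big|\le c\sqrt{n/T}. \tag{11}
$$

Set $T=\lceil4D^2n/\delta^2\rceil$.

Let $w$ be active and $B\subseteq\mathscr W$. By (2) and (10), the function $\sum_{w'\in B}\min\{\tilde\alpha(w,a;w'),g_w(w')\}$ is uniformly within $3\delta$ of $\alpha(w,a;B)$. It is the mean, under $w'\sim g_w/\|g_w\|$, of the simple function

$$
\mathbf 1[w'\in B]\;\|g_w\|\,\min\{\tilde\alpha(w,a;w')/g_w(w'),\,1\}\in[0,2D].
$$

By (11), some average $A_{wB}$ of $T$ such functions is uniformly within $4\delta$ of $\alpha(w,\cdot\,;B)$. In particular, $0\le A_{wB}\le2$.

Now let $\mu$ be any distribution on such pairs $(w,B)$, and put $V(s,a)=\mathbb E_\mu[\beta(w;s)\alpha(w,a;B)]$. We approximate $V$ in the norm $\sum_s\max_a|\cdot|$. Let $b_w=\min\{\tilde\beta_w,q\}$, so that $\|\tilde\beta_w-b_w\|\le\delta$ by (3). We make three replacements.

- Replacing $V$ by $\mathbb E_\mu[b_w(s)A_{wB}(a)]$ costs at most $3\delta+4\delta$.
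- Replacing this expectation by an average over $T$ suitable samples costs at most $2\|q\|\sqrt{n/T}\le2\delta$. This follows by applying (11) with $c=2q(s)$ and summing over $s$.
- Replacing each $b_w$ in the average by $\tilde\beta_w$ costs at most $2\delta$.

The result $F$ is a sum of $T^2$ simple functions, within $11\delta$ of $V$. The policy $f$ that plays the first maximizer of $F$ therefore satisfies, for any target $\pi^*$,

$$
\mathbb E_\mu\big[\mathbb P^{\pi^*}(w;B)-\mathbb P^f(w;B)\big]\le22\delta.
$$

Let $\mathcal D$ be the finite set of deterministic policies obtained in this way as $\mu$ varies. By the minimax theorem, there is a distribution $\lambda$ on $\mathcal D$ whose mean policy $\bar\pi$ has error at most $22\delta$ from $\pi^*$ at every active state.

**Step 3: a small family of tests.** Let $\mathcal U$ consist of the sets $\{(s,a):h(s,a)>q(s)\}$, where $h$ ranges over the product functions. Scaling $h$ down slightly and then perturbing its zero factors leaves such a set unchanged. Each set thus corresponds to an open cell in an arrangement of $2^{k+n}$ hyperplanes in $\mathbb R^{k+n+1}$. Hence $|\mathcal U|\le2^M$, where $M=(k+n+1)^2$.

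Suppose that a policy $\pi$ satisfies

$$
\Big|\sum_{(s,a)\in U}q(s)\big(\pi(s;a)-\bar\pi(s;a)\big)\Big|\le\delta\quad\text{for all }U\in\mathcal U. \tag{12}
$$

Define $Q^\pi$ as in Lemma 2, with $h_{ww'}=\beta\alpha$. The identity $\min\{h,q\nu\}=q\nu\int_0^1\mathbf 1[h>tq\nu]\,dt$ gives

$$
|Q^\pi(w;w')-Q^{\bar\pi}(w;w')|\le\delta\,\nu_w(w').
$$

We have $Q^\pi\le\mathbb P^\pi$, and (4) gives $\|\mathbb P^{\bar\pi}(w;\cdot)-Q^{\bar\pi}(w;\cdot)\|\le2\delta$. The error between $\bar\pi$ and $\pi$ at an active state is therefore at most $4\delta$. The error between $\pi^*$ and $\pi$ is then at most $26\delta=\varepsilon$.

**Step 4: hashing.** It remains to satisfy (12) with a CRBM. Let $R=\lceil6D^2M/\delta^2\rceil$. Call $s$ *heavy* if $q(s)>\|q\|/R$. There are at most $R$ heavy states.

For $v\in\{0,\dots,R-1\}^k$, divide the other states into classes $C_c$ according to the value $c$ of $v^\top s$ modulo $R$. For uniform $v$, two distinct states collide with probability $1/R$. We can therefore fix $v$ with

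$$
\sum_cq(C_c)^2\le\sum_{s\text{ not heavy}}q(s)^2+\|q\|^2/R\le2\|q\|^2/R.
$$

On each class, let $\pi$ follow an independent draw $f_c\sim\lambda$. At each heavy state $s$, let $\pi(s;\cdot)$ be the empirical distribution of $R$ independent draws from $\bar\pi(s;\cdot)$.

The sum in (12) is then a centered sum of independent terms, whose squared ranges add up to at most $3\|q\|^2/R\le12D^2/R$. By Hoeffding's inequality, (12) fails with probability at most

$$
2^{M+1}\exp\big(-\delta^2R/(6D^2)\big)\le2^{M+1}e^{-M}<1.
$$

Fix an outcome for which it holds.

Let $F_c$ be the function from Step 2 that defines $f_c$. Away from the heavy states, $\pi$ plays the first maximizer of $\sum_c\mathbf 1[v^\top s\equiv c]\,F_c(s,a)$. By (a) and (b), a CRBM policy $\pi_1$ of polynomial size approximates these rows arbitrarily well.

There are at most $R^2$ pairs $(s,a)$ with $s$ heavy and $\pi(s;a)>0$. For each, add a hidden unit that contributes $1+\tau\,\pi(s;a)/\pi_1(s;a)$ at this pair and $1$ elsewhere. As $\tau\to\infty$, the heavy rows converge to those of $\pi$, and the other rows do not change. This proves Theorem 3. ∎

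## C Generalization to Correlated Sensors and Coupled Actuators

We prove Theorem 4. Apply Lemma 1 with $\delta=\varepsilon/6$, and let $\tilde\beta$ and $\tilde\alpha$ be the approximations computed by the circuits. Put

$$
h_{ww'}(s,a)=\tilde\beta(w;s)\,\tilde\alpha(w,a;w'),\qquad
q(s)=\max\Big\{2^{-k},\,2\max_jL_{w_j}\tilde\beta(w_j;s)\Big\}.
$$

Then $q\ge q_0$, $\|q\|\le3D$, and $h_{ww'}\ge(1-\delta)^2\beta\alpha$. By (4), Lemma 2 applies with $\gamma=4\delta$ and $\eta=\delta$. It gives a policy proportional to $e^{H(s,a)}$ with error at most $5\delta$, where $H$ is the sum of the logarithms of $m\le9nD/\delta^2$ factors. If $m=0$, the policy is uniform, so assume $m\ge1$.

We compute $H$ in fixed-point notation, within additive error $\delta/2$. Each summand is either zero or equal to $\ln(1+e^x)$, where

$$
x=\ln\tilde\beta+\ln\tilde\alpha-\ln q+\ln\big(\delta/\nu_w(w')\big).
$$

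These numbers have integer parts of polynomial length. For the last one, this holds because $g_w(w')$ is a value of $\alpha$. The function $\ln(1+e^x)$ is 1-Lipschitz, so $O(\log(m/\delta))$ fractional bits suffice. Standard arithmetic circuits evaluate it, and the logarithm, with polynomially many gates in the number of bits.

The value $\ln q(s)$ is computed once, from $J\le D$ circuits. Since $D\le2^{k+n}$, we obtain a circuit of $D\cdot\mathrm{poly}(K,k,n,1/\varepsilon)$ gates that computes some $\tilde H$ with $|\tilde H-H|\le\delta/2$.

This circuit depends on the target, whereas the architecture of the machine must not. The part that computes $\ln q$ and the final adder can be chosen independently of the target. For the summands, we provide $\lfloor9nD/\delta^2\rfloor$ identical programmable blocks, in which every gate selects its operation and its inputs through multiplexers set by program bits. Unused blocks output zero. Each summand needs only $\mathrm{poly}(K,k,n,1/\varepsilon)$ gates, so the total size remains $D\cdot\mathrm{poly}(K,k,n,1/\varepsilon)$.

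Finally, we use the standard encoding of a circuit in the ground states of a spin system (see Reinhart and De les Coves, 2026, for a general theory of such simulations). Write the circuit with AND and NOT gates, and give each gate and each program bit a hidden unit. Assign the penalties

- $xy-2xz-2yz+3z$ to a gate $z=x\wedge y$,
- $(x+z-1)^2$ to a gate $z=\neg x$, and
- $(z-b)^2$ to a program bit $z$ that should equal $b$.

Each penalty is zero when its constraint holds and at least one otherwise. The values $b$ enter only through biases.

As the exponent of the machine, take the number represented by the circuit's output bits, minus $\tau$ times the sum of the penalties. As $\tau\to\infty$, the policy converges to the one proportional to $e^{\tilde H}$. Its entries are at least $e^{-\delta}$ times those of the policy proportional to $e^H$, so corresponding rows differ by at most $\delta$ in total variation. The total error is at most $6\delta=\varepsilon$, and the number of parameters is proportional to the size of the circuit. ∎
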